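\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{informal}{Theorem (informal)}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\He}{\mathsf{He}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}
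\DeclareMathOperator{\range}{range}
\allowdisplaybreaks

\title{Neural network learns low-dimensional targets with reused data\\ at the optimal sample complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider gradient-based learning of a target $f_*(x)=\sigma_*(U^\top x)$ that depends on $r=O(1)$ directions of a Gaussian input in $\R^d$ through an unknown link function. For $r=1$, Lee, Oko, Suzuki and Wu proved that a two-layer network trained on the squared loss with reused samples succeeds with $\tilde O(d^{(p_*-1)\vee1})$ samples, where $p_*$ is the generative exponent. Later work reached $\tilde O(d^{(p_*/2)\vee1})$ by changing the loss and averaging over polynomially many weight perturbations. We prove that a $\tanh$ network, trained layer-wise on the squared loss, needs only $O(d^{(p_*/2)\vee1})$ samples and $O(\log d)$ passes over them. The sample size has no logarithmic factor and matches the statistical query lower bound up to a constant. The same algorithm learns \emph{every} multi-index polynomial to population loss $\varepsilon$ from $O(d/\varepsilon)+\tilde O(\varepsilon^{-2})$ samples, and the leading term is information-theoretically optimal. The proof rests on two effects of a second gradient step on the same sample: it transforms the residual in a way that loses no information, and it exposes the norm of the input.
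\end{abstract}

\section{Introduction}

Targets that depend on a few directions of a high-dimensional input are a standard test of feature learning in neural networks (NNs). We observe i.i.d.\ samples
\begin{equation}\label{eq:model}
y=f_*(x)+\varsigma,\qquad f_*(x)=\sigma_*(U^\top x),\qquad x\sim\cN(0,I_d),
\end{equation}
where $U\in\R^{d\times r}$ has orthonormal columns, $\varsigma$ is centered label noise, and neither $U$ nor $\sigma_*:\R^r\to\R$ is known. When $r=1$ this is a single-index model, and we write $U=\theta$.

For estimators designed for this model, the sample complexity is understood. A single-index model with generative exponent $p_*$ can be learned in polynomial time from $O(d^{(p_*/2)\vee1})$ samples, and statistical query (SQ) algorithms cannot do better \cite{DPLB24}. Polynomial links need $O(d)$ samples for every fixed $r$ \cite{CM20,DLB25}.

The guarantees for NNs are weaker. Lee, Oko, Suzuki and Wu \cite{LOSW24} showed that SGD on the squared loss, with each sample used twice, learns single-index models from $\tilde O(d^{(p_*-1)\vee1})$ samples. This gives $d\operatorname{polylog}d$ for polynomial links. Three separate improvements have followed. Chen et al.\ \cite{CWLYW25} lowered the exponent to $p_*/2$, with logarithmic factors and a loss and activation designed for the purpose. Kova\v cevi\'c et al.\ \cite{KJWSM26} removed the logarithms for one known link, the truncated quadratic. Zhang et al.\ \cite{ZWFL25} learned multi-index polynomials from $d^{1+o(1)}$ samples under a non-degeneracy condition, and left open the targets whose directions must be found one after another. This leaves the following question.
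\begin{center}
\emph{Can one two-layer NN, trained on the squared loss without knowledge of the link, learn all single-index\\ models and all multi-index polynomials within a constant factor of the optimal sample size?}
\end{center}

\subsection{Our Contributions}

We show that it can, with a layer-wise procedure (Algorithm~\ref{alg}) that takes two gradient steps on each sample and makes several passes over each batch.

\begin{informal}
Fix a target loss $\varepsilon$ and a failure probability, and let $d$ be large. A two-layer $\tanh$ network of width independent of $d$, trained on the squared loss by Algorithm~\ref{alg}, achieves $\E_x[(\hat f(x)-f_*(x))^2]\le\varepsilon$ with
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $n=O(d/\varepsilon)+\tilde O(\varepsilon^{-2})$ samples, if $\sigma_*$ is any polynomial in any fixed number of variables;
\item $n=O(d^{(p_*/2)\vee1})$ samples, if the target is any single-index model with generative exponent $p_*$. For $p_*\ge3$ the implied constant does not depend on $\varepsilon$.
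\end{enumerate}
Training the first layer takes $O(n\log n)$ single-sample gradient evaluations.
\end{informal}

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Targets & Loss & Samples & Gradient evaluations\\
\midrule
\cite{LOSW24} & single-index & squared & $\tilde O(d^{p_*-1})$ & $\tilde O(d^{p_*-1})$\\
\cite{CWLYW25} & single-index & modified & $\tilde O(d^{p_*/2})$ & $\tilde O(d^{p_*+1/2})$\\
\textbf{This work} & single-index & squared & $O(d^{p_*/2})$ & $O(d^{p_*/2}\log d)$\\
\midrule
\cite{KJWSM26} & known truncated quadratic & squared & $O(d)$ & $O(d\log d)$\\
\cite{ZWFL25} & non-degenerate polynomials & general & $d^{1+o(1)}$ & $d^{1+o(1)}$\\
\textbf{This work} & all multi-index polynomials & squared & $O(d)$ & $O(d\log d)$\\
\bottomrule
\end{tabular}
\caption{\small Guarantees for gradient-based training of NNs at fixed accuracy. The first three rows are stated for $p_*\ge2$.}
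\label{tab}
\end{table}

Table~\ref{tab} compares these bounds with earlier ones. We add four remarks.
\begin{itemize}[leftmargin=*,itemsep=1mm]
\item Part (i) improves the bound $(d\varepsilon^{-2}\vee\varepsilon^{-8})\operatorname{polylog}d$ of \cite{LOSW24} in both $d$ and $\varepsilon$, and extends it to $r>1$ with no genericity assumption. The term $d/\varepsilon$ is necessary already for a linear link with Gaussian noise. Our recovery theorem covers every model with generative leap at most two, including the staircase case left open in \cite{ZWFL25}.
\item Part (ii) improves the sample size and running time of \cite{LOSW24} by a polynomial factor when $p_*\ge3$. Relative to \cite{CWLYW25}, it removes the logarithms, keeps the squared loss, and reduces the running time by a polynomial factor. The exponent $p_*$ enters the algorithm only through the batch size.
\item The exponent $p_*/2$ comes from a mechanism that we believe is new. Two steps on one sample interact through $\|x\|^2$. With suitable step sizes, this dependence replaces landscape smoothing.
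\item The dimension dependence was already known for tailored estimators; our contribution is to attain it by training a network. Like the algorithms of \cite{LOSW24,CWLYW25,ZWFL25}, ours follows a designed schedule. We make no claim about plain SGD, or about the exact algorithm of \cite{LOSW24}.
\end{itemize}

\section{Problem Setting and Prior Works}

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\He_k$ for the monic Hermite polynomials, so that $\E[\He_k^2]=k!$ under $\cN(0,1)$. The activation is $\sigma=\tanh$, applied entrywise to vectors. We set $z=U^\top x$. The constants $c,C>0$ may change from line to line. They depend only on the law of $(z,y)$ and on the number of rounds $K$ of the algorithm. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $Cd^{-1/2}$. The following assumption is in force throughout.

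\begin{assumption}
The conditional law of $y$ given $x$ depends only on $z$, and $\sigma_*(z)=\E[y\mid z]$. The law of $(z,y)$ does not depend on $d$, and all moments of $y$ are finite.
\end{assumption}

\subsection{Complexity of Learning Low-dimensional Targets}

\begin{definition}[Generative exponent \cite{DPLB24}]
For $r=1$, let $p_*=\min\{k\ge1:\E[\He_k(z)\mid y]\not\equiv0\}$.
\end{definition}

This is finite unless $y$ is independent of $z$, a case we exclude.\footnote{In \cite{LOSW24}, $p_*$ is defined for the noiseless link, and some power $\sigma_*^I$ is required to have a nonzero $p_*$-th Hermite coefficient. For the least such $I$ and independent noise, $\E[y^I\He_{p_*}(z)]=\E[\sigma_*(z)^I\He_{p_*}(z)]\ne0$. Independent noise cannot lower the exponent, so the two definitions agree in their setting.} For $r>1$, a direction may become visible only after others are known. This is measured by the generative leap of \cite{DLB25}. We use it in the following form, which follows from their condition (Appendix~\ref{app:poly}).

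\begin{definition}[Leap at most two]\label{def:leap}
For a subspace $S\subseteq\R^r$, let $z_S$ be the projection of $z$ onto $S$, and let $Q$ be the projector onto $S^\perp$. The model has \emph{leap at most two} if, for every $S\ne\R^r$,
\[
\E[Qz\mid y,z_S]\not\equiv0\qquad\text{or}\qquad\E[Q(zz^\top-I)Q\mid y,z_S]\not\equiv0 .
\]
\end{definition}

For $r=1$ this says $p_*\le2$. Earlier algorithms fall into two groups.
\begin{itemize}[leftmargin=*,itemsep=1mm]
\item \textbf{Tailored estimators.} Spectral methods with a bounded label transformation work at $n\asymp d$ when $p_*=2$ \cite{MM18}. For general $p_*$, a partial-trace estimator attains $n\asymp d^{(p_*/2)\vee1}$, and the matching SQ lower bound has no logarithmic loss \cite{DPLB24}. Multi-index estimators proceed by conditioning on the directions already found \cite{CM20,DLB25,DIKR25}.
\item \textbf{Correlational gradient methods.} Here the complexity is set by the information exponent $p\ge p_*$, the lowest positive degree in the Hermite expansion of $\sigma_*$. Online SGD uses $\tilde O(d^{(p-1)\vee1})$ samples \cite{BGJ21}. Landscape smoothing lowers the exponent to $p/2$ \cite{DNGL23}, and Langevin dynamics with averaging can emulate smoothing \cite{WDL26}.
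\end{itemize}

\subsection{How Far Can Data Reuse Go?}

Dandi et al.\ \cite{DTAPZK24} observed that a second gradient step on the same data applies a nonlinear function to the label. This was turned into bounds in terms of $p_*$ in \cite{LOSW24,ADKPS24}, and \cite{TME25} determined how these bounds depend on the step sizes. These analyses do not go below the exponent $p_*-1$.

The method of \cite{CWLYW25} reaches $p_*/2$ by averaging gradients over $\tilde\Theta(d^{(p_*+1)/2})$ weight perturbations. It needs a gradient oracle whose Hermite components of degrees $1,\dots,p_*-2$ vanish for every label. For general links, this oracle is built from a modified loss and an activation that depends on $p_*$.

Longer reuse can remove logarithms. This was proved for the truncated quadratic in \cite{KJWSM26}, and \cite{MW26} locates the threshold in $n/d$ at which full-batch descent starts to find a hard direction. The end-to-end multi-index guarantee of \cite{ZWFL25} needs a loss-dependent second-moment matrix to have rank $r$. For the squared loss this excludes, for example, $\He_3(z_1)$ and $z_1z_2z_3$.

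\subsection{Challenges in Reaching the Optimal Sample Size}

\paragraph{Logarithmic factors.}
The monomial transformations $y^I$ of \cite{LOSW24} are unbounded. At $n\asymp d$, a few large labels can then dominate the empirical Hessian. In addition, leaving a saddle takes about $\log d$ steps, so we cannot afford a fresh batch at each step.

\paragraph{Weak signal.}
A random neuron has overlap $d^{-1/2}$ with $\theta$ and receives a signal of size $d^{-(p_*-1)/2}$. We must amplify this signal without choosing the loss or the activation for the purpose.

\paragraph{Directions that appear in sequence.}
For $r>1$ we need functions of $(y,z_S)$, and not only of $y$. The subspace $S$ is random and known only approximately, so the signal must be bounded below uniformly in $S$.

\section{Learning Polynomial $f_*$ at the Information-theoretic Rate}

\subsection{Training Algorithm}

Phase I finds directions one at a time. Suppose $V_s=[v_1,\dots,v_s]$ has been found and has orthonormal columns. We add two neurons with small output weights, and train them in the network
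\begin{equation}\label{eq:net}
f(x)=\sum_{i=1}^s a_i\,\sigma(\ip{v_i}{x})+\tau^2\sigma(\ip{w_+}{x}+b_+)+\chi\tau^2\sigma(\ip{w_-}{x}+b_-),
\qquad \cL=\tfrac12\big(f(x)-y\big)^2 .
\end{equation}
Here $\tau$ is small, $\chi\in\{\pm1\}$, and $h=(\chi,a,b,\alpha,\beta)$ collects the random hyperparameters of the round. Given a weight $w$ and one sample $(x,y)$, we compute a descent direction as follows.
\begin{enumerate}[itemsep=0pt]
\item Set $w_\pm=w$, $b_+=b$ and $b_-=\chi b$.
\item Take one gradient step on $\cL$ in $(w_\pm,b_\pm)$. The step size is $\eta_w/\tau^2$ for the weights and $\eta_b/\tau^2$ for the biases, where
\begin{equation}\label{eq:steps}
\eta_w=\beta/\sqrt d,\qquad \eta_b=\alpha-\beta\sqrt d .
\end{equation}
\item At the new parameters, and on the same sample, evaluate $G(w;x,y)=-\frac{1}{2\tau^2}(\nabla_{w_+}\cL+\nabla_{w_-}\cL)$.
\end{enumerate}
Let $\hat G(w)$ be the average of $G(w;x,y)$ over the current batch.

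\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{batch size $m\ge d$; rounds $K$; groups $M$; neurons per group $N$; sample size $n_2$; ridge parameter $\lambda$.}
Set $\tau=m^{-12}$ and $T=\lceil3\log_2m\rceil$. Draw independent batches $\cB_0,\dots,\cB_{K-1}$ of size $m$.\;
\textbf{Phase I: first layer.} All groups use the same batches.\;
\For{each group $j=1,\dots,M$, independently}{
 \For{$s=0,\dots,K-1$}{
  Draw $\chi\sim\mathrm{Unif}\{\pm1\}$, $(a,b,\alpha)\sim\cN(0,I_{s+2})$ and $\beta\sim\frac12\delta_0+\frac12\cN(0,1)$.\;
  Set $P=I-V_sV_s^\top$. Draw $w^0$ uniformly from the sphere of radius $\tau$ in $\range P$.\;
  Using the batch $\cB_s$, set $\hat\mu=\ip{\hat G(w^0)}{w^0}/\tau^2$.\;
  \For{$t=0,\dots,T-1$}{
   $w^{t+1}\leftarrow P\hat G(w^t)-\hat\mu w^t$, rescaled to norm $\tau$ (keep $w^t$ if this vector is zero).\;
  }
  Set $v_{s+1}=w^{T}/\tau$ and $V_{s+1}=[V_s,v_{s+1}]$.\;
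 }
 Set $V^{(j)}=V_K$.\;
}
\textbf{Phase II: second layer.} Draw $\omega_i\sim\cN(0,I_K)$ and standard Cauchy $b_i$, for $i\le N$.\;
Let $\phi(x)=(MN)^{-1/2}\big(\sigma(\ip{V^{(j)}\omega_i}{x}+b_i)\big)_{i\le N,\,j\le M}$.\;
On $n_2$ new samples, compute $\hat a=\arg\min_a\frac1{n_2}\sum_l(\ip{a}{\phi(x_l)}-y_l)^2+\lambda\|a\|^2$.\;
\KwOut{the two-layer network $\hat f(x)=\ip{\hat a}{\phi(x)}$.}
\caption{Layer-wise training with reused samples}
\label{alg}
\end{algorithm}

Algorithm~\ref{alg} gives the full procedure. Its components are as follows.
\begin{itemize}[leftmargin=*,itemsep=1mm]
\item The first step on a sample only determines where the second gradient is evaluated. This is the extragradient form of sample reuse in \cite{ADKPS24}, and it plays the role of the interpolation step in \cite{LOSW24}. The first step may have either sign. For $\beta\ne0$ and large $d$, the weight and bias steps have opposite signs.
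\item The update of $w$ is a normalized unit step along $P\hat G$ with weight decay $1+\hat\mu$. Weight decay that cancels the current iterate was used in \cite{DLS22}. Projection, normalization and small output weights appear in \cite{LOSW24}.
\item Phase I sees the data only through gradients of the squared loss of \eqref{eq:net}. Nothing in it is tuned to the link except $m$, $M$ and an upper bound $K$ on $r$.
\item Between the phases we draw new biases, as in \cite{DLS22,LOSW24}. We also draw the weights at random from each learned span, because a multivariate link needs neurons in many directions.
\end{itemize}

\subsection{Convergence and Sample Complexity}

\paragraph{Subspace recovery.}
Our first theorem shows that Phase I estimates $U$ at the parametric rate.

\begin{theorem}\label{thm:leap}
Suppose the model has leap at most two and $K\ge r$. There are constants $C_0,C,c$ such that the following holds for all $m\ge C_0d$. With probability at least $1-e^{-cM}-Cd^{-1/2}$, some group $V=V^{(j)}$ satisfies
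\begin{equation}\label{eq:recovery}
\|(I-VV^\top)U\|\le C\sqrt{d/m}.
\end{equation}
\end{theorem}

The theorem applies to every nonconstant polynomial. After reducing $r$, we may assume that $\sigma_*$ is not a function of $z_S$ for any proper subspace $S$. The next fact is due to \cite{CM20,DLB25} in the noiseless case, and we include a proof that allows noise.

\begin{proposition}\label{prop:poly}
If $\sigma_*$ is such a polynomial and $\varsigma$ is independent of $x$, then the model has leap at most two.
\end{proposition}

\paragraph{Second-layer training.}
Let $\sigma_{*,j}$ be the degree-$j$ Hermite component of $\sigma_*$, and set
\[
\cE(\eta)=\sum_{j\ge1}\min\{1,j\eta^2\}\,\|\sigma_{*,j}\|_{L^2}^2 .
\]
Then $\cE(\eta)\to0$ as $\eta\to0$. If $\nabla\sigma_*\in L^2$, then $\cE(\eta)\le\eta^2\,\E\|\nabla\sigma_*(z)\|^2$.

\begin{proposition}\label{prop:second}
For each $\varepsilon\in(0,\frac12)$ there is $B_\varepsilon\ge1$, depending only on $\varepsilon$, $\sigma_*$ and $K$, with the following property. Suppose some group satisfies $\|(I-VV^\top)U\|\le\eta<1$, and take
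\[
N\ge\frac{B_\varepsilon^2}{\varepsilon\delta},\qquad \lambda=\frac{\varepsilon}{MB_\varepsilon^2},\qquad n_2\ge\frac{1+\E y^2}{\delta\lambda^2}.
\]
Then $\|\hat f-f_*\|_{L^2}^2\le12\,\cE(\eta)+16\varepsilon$ with probability at least $1-2\delta$ over Phase II. If $\sigma_*$ is a polynomial of degree $q$, we may take $B_\varepsilon=C\log^{q+1}(1/\varepsilon)$.
\end{proposition}

\paragraph{Combining the two phases.}
Take $m\asymp d/\varepsilon$ and $M\asymp\log(1/\delta)$. The total sample size is $n=Km+n_2$, and the three results above give the following.

\begin{corollary}\label{cor:poly}
Let $\sigma_*$ be a nonconstant polynomial of degree $q$ in $r\le K$ variables, let $\varsigma$ be independent of $x$, and let $\varepsilon,\delta\in(0,\frac12)$. Algorithm~\ref{alg} achieves $\|\hat f-f_*\|_{L^2}^2\le\varepsilon$ with probability at least $1-\delta-Cd^{-1/2}$, using
\[
n\le \frac{Cd}{\varepsilon}+\frac{C_\delta\log^{4q+4}(1/\varepsilon)}{\varepsilon^2}\ \text{ samples}
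\qquad\text{and}\qquad
MN\le\frac{C_\delta\log^{2q+2}(1/\varepsilon)}{\varepsilon}\ \text{ neurons}.
\]
Here $C_\delta$ may also depend on $\delta$.
\end{corollary}

For single-index polynomials with mean zero and unit variance, the constants depend only on $q$, $K$ and the noise law (Appendix~\ref{app:leap}).

\section{Proof Sketch}

\subsection{Sample Reuse Gives a Complete Family of Bounded Transformations}

Consider one round. Define the residual of the earlier neurons and the effective step size by
\begin{equation}\label{eq:Rrho}
R=y-\ip{a}{\sigma(V_s^\top x)},\qquad \rho=\eta_w\|x\|^2+\eta_b=\alpha+\beta\xi,\qquad \xi=\frac{\|x\|^2-d}{\sqrt d}.
\end{equation}
The second gradient is described by the two functions
\[
\psi_1(R,b,\rho)=R\,\sigma'\big(b+\rho R\,\sigma'(b)\big),\qquad \psi_2=\partial_b\psi_1 .
\]
If $\beta=0$ and $\alpha\ne0$, a large residual pushes the neuron into saturation, so both functions are bounded in $R$. Sample reuse thus performs the truncation that is imposed by hand in \cite{MM18,KJWSM26}. The next lemma shows that no information is lost. Its proof uses the Fourier transform in $b$, where \cite{LOSW24} uses a Taylor expansion in the step size.

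\begin{lemma}[Completeness]\label{lem:complete}
Let $y,\zeta\in\R$ and $t\in\R^s$ be jointly distributed, with all moments finite and $\E\zeta=0$. Fix $\nu\in\R^s$ and $\ell\in\{1,2\}$, and define
\[
\Lambda(F)=\E\big[F(y,t)\,\zeta-\ip{\nu}{\nabla_tF(y,t)}\big].
\]
Suppose $\Lambda\big(\psi_\ell(y-\ip{a}{\sigma(t)},b,\alpha)\big)=0$ for all $(a,b,\alpha)$. Then $\Lambda(e^{\ii\omega y}\varphi(t))=0$ for every $\omega\in\R$ and every $\varphi$ that is a polynomial or lies in $C_c^\infty(\R^s)$. In particular, if $\nu=0$, then $\E[\zeta\mid y,t]=0$.
\end{lemma}

The conclusion concerns $(y,t)$ jointly. We apply it with $t=V_s^\top x$, so the residual in the squared loss supplies the conditioning on earlier directions.

\subsection{Repeated Passes Implement a Power Iteration}

Define
\begin{equation}\label{eq:gH}
g=\E[\psi_1(R,b,\rho)\,x],\qquad H=\E[\psi_2(R,b,\rho)\,xx^\top],
\end{equation}
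and let $\hat g,\hat H$ be the corresponding batch averages. For $\chi=+1$ we have $\hat G(w)\approx\hat g$, and the round returns the direction of $P\hat g$. For $\chi=-1$ the constant terms of the two neurons cancel, so $\hat G(w)\approx\hat Hw$. The round is then a power iteration for $P(\hat H-\hat\mu I)P$. The connection between small weights and power iteration is taken from \cite{SS21,ZWFL25,KJWSM26}.

All passes use the same matrix, so they need no further samples. The sampling error is $O(\sqrt{d/m})$, with no logarithm. The shift $\hat\mu$ removes the isotropic part of $H$, so $O(\log m)$ passes suffice even when the signal is polynomially small.

\subsection{From One Direction to the Whole Subspace}

Suppose $s<r$ and $V_s$ is within $O(\sqrt{d/m})$ of $\range U$. By Definition~\ref{def:leap} and Lemma~\ref{lem:complete}, some choice of $h$ produces a nonzero signal in the remaining directions. By compactness, a random $h$ produces a signal of constant size with constant probability, uniformly in $V_s$. The new direction is then also within $O(\sqrt{d/m})$ of $\range U$. Hence each group succeeds with constant probability, and Phase II needs only one successful group.

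\section{Beyond Polynomial Link Functions}

\subsection{Sample Complexity for Recovery}

Now let $r=1$ and $p_*\ge3$. No function of $y$ alone correlates with $z$ or $z^2-1$. However, for $\beta\ne0$ the transformation also depends on $\xi$, which contains the term $z^2/\sqrt d$. Each order of expansion in this term raises the degree in $z$ by two and costs a factor $d^{-1/2}$. At a random neuron, the same factor raises the degree by only one. The bias step in \eqref{eq:steps} cancels the mean of $\eta_w\|x\|^2$, so the fluctuations of the norm act at constant scale.

\begin{lemma}[Signal from the input norm]\label{lem:norm}
Let $r=1$ and $p_*=k\ge3$, and consider the first round. Put $\ell=1$ for odd $k$ and $\ell=2$ for even $k$. Then $g=\Delta\theta$ if $\ell=1$, and $H=\mu I+\Delta\theta\theta^\top$ if $\ell=2$, for scalars $\Delta,\mu$. There is a compact set of $(b,\alpha,\beta)$, independent of $d$ and of positive probability, on which
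\[
|\Delta|\ge c\,d^{-(k-\ell)/4}\qquad\text{for all large }d .
\]
\end{lemma}

Joshi et al.\ \cite{JKMS25} identified the input norm as the source of the gain in smoothing and partial-trace methods. Lemma~\ref{lem:norm} shows that two gradient steps on the squared loss give access to it.

For even $k$, this signal exceeds the noise $\sqrt{d/m}$ once $m\gtrsim d^{k/2}$. For odd $k$, the first round gives overlap $d^{-1/4}$, the warm start familiar from \cite{ADGM17,DPLB24}. This neuron then enters the residual and creates a matrix signal of size $d^{-(k-2)/4}$ in the second round. A third round reaches the parametric rate.

\begin{theorem}\label{thm:ge}
Let $r=1$, $p_*\ge3$ and $K\ge3$. There are constants $C_0,C,c$ such that the following holds for all $m\ge C_0d^{p_*/2}$. With probability at least $1-e^{-cM}-Cd^{-1/2}$, some group satisfies \eqref{eq:recovery}.
\end{theorem}

\subsection{Generalization Error Guarantee}

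\begin{corollary}\label{cor:ge}
Let $r=1$, $K=3$ and $\varepsilon,\delta\in(0,\frac12)$. Algorithm~\ref{alg}, with width independent of $d$, achieves $\|\hat f-f_*\|^2_{L^2}\le\varepsilon$ with probability at least $1-\delta-Cd^{-1/2}$, using
\[
n\le Cd^{p_*/2}+C_\varepsilon d+C_{\varepsilon,\delta}
\]
samples. If $\sigma_*'\in L^2$, we may take $C_\varepsilon=C/\varepsilon$. If $p_*\ge3$, then $n=O(d^{p_*/2})$ samples give $\|\hat f-f_*\|_{L^2}\to0$ in probability, with a width that diverges arbitrarily slowly.
\end{corollary}

\begin{proof}
Choose $\eta<1$ with $\cE(\eta)\le\varepsilon$, and take $m\asymp d^{p_*/2}+d/\eta^2$. Apply Theorem~\ref{thm:leap} if $p_*\le2$ and Theorem~\ref{thm:ge} otherwise. Then apply Proposition~\ref{prop:second} and rescale $\varepsilon,\delta$. For the last claim, let $\varepsilon$ and $\delta$ tend to zero slowly enough.
\end{proof}

In both corollaries, Phase I uses $O(KMm\log m)$ single-sample gradient evaluations, each of cost $O(Kd)$.

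\section{Conclusion and Future Directions}

A two-layer $\tanh$ network trained on the squared loss with reused data learns every multi-index polynomial at the rate $d/n$ in high dimension. It also learns every single-index model within a constant factor of the SQ lower bound.

Three questions remain. First, we do not treat multi-index models with leap at least three. The input norm gives access to traces of Hermite tensors, and these vanish for targets such as Gaussian parities \cite{DLB25}. Second, our constants come from compactness and are not explicit. Third, it is still open whether plain multi-pass SGD on all parameters attains these rates, as asked in \cite{LOSW24}.

\appendix

\section{Label Transformations}

The function $\sigma'=\operatorname{sech}^2$ is even and positive. It and each of its derivatives are $O(e^{-2|u|})$. Its Fourier transform $\pi\omega/\sinh(\pi\omega/2)$ has no real zero. Direct differentiation gives two further facts.
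\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item $\psi_1$ and each of its partial derivatives are bounded by a polynomial in $|R|$ and $|\rho|$, uniformly in $b$. In particular, $|\partial_b^i\psi_1|\le C|R|(1+|\rho R|)^i$ for $i\le2$.
\item If $(b,\rho)$ ranges over a compact subset of $\{\rho\ne0\}$, then $\psi_1$ and $\psi_2$ are uniformly bounded and uniformly Lipschitz in $R$.
\end{enumerate}
Since all moments are finite, (F1) justifies the limits and derivatives taken under expectations below.

\subsection{Completeness}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Write $R=y-\ip{a}{\sigma(t)}$. If $\ell=2$, then $\partial_b\Lambda(\psi_1)=\Lambda(\psi_2)=0$. As $b\to\infty$, both $\psi_1$ and $\partial_R\psi_1$ tend to zero pointwise, so $\Lambda(\psi_1)\to0$. Hence $\Lambda(\psi_1)\equiv0$, and it suffices to treat $\ell=1$.

Taking $\alpha=1/\sigma'(b)$ gives $\Lambda(R\,\sigma'(b+R))=0$ for all $a,b$. Multiply by $e^{-\ii\omega b}$ and integrate over $b$. Fubini's theorem applies because $\sigma',\sigma''\in L^1(\R)$. The Fourier transform of $\sigma'$ does not vanish, so $\Lambda(Re^{\ii\omega R})=0$ for all $\omega$. Thus $\Lambda(e^{\ii\omega R})$ has zero derivative in $\omega$, and it equals $\Lambda(1)=\E\zeta=0$.

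For $\omega\ne0$ the vector $-\omega a$ is arbitrary. Therefore
\[
\Lambda\big(e^{\ii\omega y+\ii\ip{a'}{\sigma(t)}}\big)=0\qquad\text{for all }a'\in\R^s,
\]
and by continuity this also holds at $\omega=0$.

Any $\varphi\in C_c^\infty(\R^s)$ can be written as $\tilde\varphi\circ\sigma$ with $\tilde\varphi\in C_c^\infty((-1,1)^s)$. The Fourier transform of $\tilde\varphi$ decays rapidly. Integrating the last display against it gives $\Lambda(e^{\ii\omega y}\varphi(t))=0$. Polynomials follow by a smooth cutoff and dominated convergence.

If $\nu=0$, the same cutoff argument gives $\E[\zeta e^{\ii\omega y+\ii\ip{\omega'}{t}}]=0$ for all $\omega,\omega'$. Uniqueness of the Fourier transform of a finite signed measure yields $\E[\zeta\mid y,t]=0$.
\end{proof}

\subsection{A Uniform Signal by Compactness}

\begin{lemma}\label{lem:compact}
Let $\cK$ be a compact metric space. Let $\Phi(o;\chi,a,b,\alpha)$ be continuous on $\cK\times\{\pm1\}\times\R^{s+2}$, and suppose $\Phi(o;\cdot)\not\equiv0$ for every $o\in\cK$. Then there are $c>0$ and a compact set $\cH\subset\{h:\beta=0,\ \alpha\ne0\}$ such that
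\[
\P_h\big(h\in\cH,\ |\Phi(o;\chi,a,b,\alpha)|\ge c\big)\ge c\qquad\text{for every }o\in\cK .
\]
\end{lemma}

\begin{proof}
Fix $o$. By continuity, $\Phi(o;\cdot)$ is nonzero at some point with $\alpha\ne0$. So $|\Phi|$ is bounded below on the product of a neighborhood of $o$, one value of $\chi$, and a closed ball in $\{\alpha\ne0\}$. Finitely many such neighborhoods cover $\cK$. Each of the corresponding sets of hyperparameters, taken with $\beta=0$, has positive probability. Let $\cH$ be their union.
\end{proof}

\subsection{Models with Leap at Most Two}\label{app:poly}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
We apply the large-value argument of \cite{CM20,LOSW24} conditionally on $z_S$. Let $S\ne\R^r$ and $\zeta=\|Qz\|^2-\operatorname{tr}Q$. It suffices to show $\E[\zeta\mid y,z_S]\not\equiv0$.

Suppose otherwise. Then $\E[y^j\zeta\mid z_S]=0$ for all $j\ge0$. Expanding $(\sigma_*+\varsigma)^j$ and using induction on $j$, we get $\E[\sigma_*(z)^j\zeta\mid z_S]=0$ almost surely for all $j$.

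Since $\sigma_*$ is not a function of $z_S$, the polynomial $\pi=\sigma_*(z_S+\cdot)$ on $S^\perp$ is nonconstant for a nonempty open set of $z_S$. Fix such a $z_S$ at which all the identities hold. Let $A=\max\{|\pi(u)|:\|u\|^2\le r+1\}>0$. We have $\zeta\ge1$ where $|\pi|>A$, and $\zeta\ge-r$ everywhere. Hence
\[
0=\E\big[(\pi/2A)^{2j}\zeta\big]\ge\P(|\pi|\ge2A)-r4^{-j}.
\]
The probability is positive because $\pi$ is unbounded. For large $j$ this is a contradiction.
\end{proof}

\paragraph{Relation to the generative leap.}
In \cite{DLB25}, generative leap at most two provides a chain $\{0\}=S_0\subset\dots\subset S_L=\R^r$ of the following kind. Let $Q_i$ project onto $S_i^\perp$. Then $S_{i+1}$ is spanned by $S_i$ together with the vectors $\E[FQ_iz]$, or with the ranges of the matrices $\E[FQ_i(zz^\top-I)Q_i]$, where $F$ runs over bounded functions of $(y,z_{S_i})$.

Given $S\ne\R^r$, choose $i$ with $S_i\subseteq S$ and $S_{i+1}\not\subseteq S$. Then, for some $F$, either $\E[FQz]\ne0$ or $\E[FQ(zz^\top-I)Q_i]\ne0$. The last matrix equals
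\[
\E[FQ(zz^\top-I)Q]+\E[F\,Qz\,((Q_i-Q)z)^\top],
\]
and $(Q_i-Q)z$ is a function of $z_S$. In every case, Definition~\ref{def:leap} holds.

\section{Training with Reused Batches}

Write $\kappa=\sqrt{d/m}\le1$. We may assume that $d$ exceeds any fixed constant, since otherwise the probability bounds are vacuous.

In Appendices~\ref{app:lin} and~\ref{app:round} we study one round, with $V_s$ and $h$ fixed. The randomness is the batch $\cB_s$ and the initial weight $w^0$. We assume that $h$ lies in a compact set $\cH$ independent of $d$ and $m$, and that
\begin{equation}\label{eq:adm}
\cH\subset\{\beta=0,\ \alpha\ne0\}\qquad\text{or}\qquad m\ge d^{3/2}.
\end{equation}
Constants may depend on $\cH$, but are uniform in $V_s$ and $h\in\cH$. Every moment of $\xi$ is bounded uniformly in $d$. By (F1), the same holds for $R$, $\rho$, $\psi_1$ and $\psi_2$.

\subsection{Linearization and Concentration}\label{app:lin}

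\begin{lemma}\label{lem:lin}
W.h.p., for all $w$ with $\|w\|=\tau$,
\[
\|\hat G(w)-\hat g\|\le Cm^{-4}\quad\text{if }\chi=+1,\qquad
\|\hat G(w)-\hat Hw\|\le C\tau m^{-4}\quad\text{if }\chi=-1 .
\]
\end{lemma}

\begin{proof}
By Markov's inequality for fourth moments, with probability $1-C/m$ every sample in the batch has $|R|,|\rho|,\|x\|\le m$. Fix one sample and let $u=\ip wx$, so that $|u|\le\tau m$. Let $R_1$ and $R_2$ be the values of $y-f(x)$ before and after the first step. Both lie within $2\tau^2$ of $R$.

Since $\sigma'$ is even, the two preactivations after the first step are
\[
b+u+\rho R_1\sigma'(b+u)\qquad\text{and}\qquad\chi\big(b+\chi u+\rho R_1\sigma'(b+\chi u)\big).
\]
Therefore
\[
G=\tfrac12R_2\Big[\sigma'\big(b+u+\rho R_1\sigma'(b+u)\big)+\chi\,\sigma'\big(b+\chi u+\rho R_1\sigma'(b+\chi u)\big)\Big]x .
\]
Replacing $R_1,R_2$ by $R$ changes this by at most $C\tau^2m^3$ and gives
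\[
\tfrac12\big[\psi_1(R,b+u,\rho)+\chi\,\psi_1(R,b+\chi u,\rho)\big]x .
\]
By (F1), $|\partial_b\psi_1|\le Cm^3$ and $|\partial_b^2\psi_1|\le Cm^5$. The last display is thus $\psi_1x+O(\tau m^5)$ if $\chi=+1$, and $\psi_2\,xx^\top w+O(\tau^2m^8)$ if $\chi=-1$. Average over the batch and use $\tau=m^{-12}$.
\end{proof}

\begin{lemma}\label{lem:conc}
W.h.p., $\|\hat g-g\|+\|\hat H-H\|\le C_1\kappa$ for a constant $C_1\ge1$.
\end{lemma}

\begin{proof}
Let $W=\range U+\range V_s$. Let $P_\perp$ project onto $W^\perp$, and let $d'=\dim W^\perp\ge d/2$. Write $x_i=p_i+l_iu_i$, where $p_i\in W$, $l_i\ge0$, and $u_i\in W^\perp$ has norm $\sqrt{d'}$. Each $u_i$ is uniform on this sphere and independent of $(y_i,p_i,l_i)$. The values $\psi_{1,i},\psi_{2,i}$ are functions of $(y_i,p_i,l_i)$.

The vectors $u_i$ are isotropic in $W^\perp$ and sub-Gaussian with an absolute constant \cite[Theorem 3.4.6]{Ver18}. Apply the weighted Hoeffding and Bernstein inequalities \cite[Theorems 2.6.3 and 2.8.2]{Ver18} on a $\frac14$-net of the unit sphere. For fixed $\gamma\in\R^m$ this gives, with probability at least $1-4e^{-d}$,
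\begin{equation}\label{eq:net-bound}
\Big\|\sum_i\gamma_iu_i\Big\|\le C\sqrt d\,\|\gamma\|_2,\qquad
\Big\|\sum_i\gamma_i(u_iu_i^\top-P_\perp)\Big\|\le C\big(\sqrt d\,\|\gamma\|_2+d\,\|\gamma\|_\infty\big).
\end{equation}
Writing $\hat\E$ for the batch average, we have
\begin{align*}
\hat g-g&=(\hat\E-\E)[\psi_1p]+\hat\E[\psi_1l\,u],\\
\hat H-H&=(\hat\E-\E)[\psi_2pp^\top]+(\hat\E-\E)[\psi_2l^2]\,P_\perp+\hat\E[\psi_2l(pu^\top+up^\top)]+\hat\E[\psi_2l^2(uu^\top-P_\perp)].
\end{align*}
The terms with $\hat\E-\E$ involve $O(1)$ scalar averages, each of variance $O(1/m)$. By Chebyshev's inequality they are $O(\kappa)$ with probability $1-C/d$.

For the other terms, condition on all $(y_i,p_i,l_i)$ and apply \eqref{eq:net-bound}, once for each coordinate of $p$ in the cross term. Chebyshev's inequality gives $\|\gamma\|_2^2\le Cm$ for all these weight vectors, with probability $1-C/m$. It remains to show that $\max_i|\psi_{2,i}|l_i^2\le C\sqrt{m/d}$ w.h.p.

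In the first case of \eqref{eq:adm}, $\psi_2$ is bounded by (F2). Also $d'l_i^2$ is chi-square with $d'$ degrees of freedom, so $\P(d'l_i^2>t)\le2^{d'/2}e^{-t/4}$. For large $C$, the failure probability is at most $me^{-\sqrt{md}}\le2/d$.

In the second case, $\sqrt{m/d}\ge m^{1/6}$. Markov's inequality for the twelfth moment bounds the failure probability by $m\cdot Cm^{-2}$.
\end{proof}

\subsection{The Output of One Round}\label{app:round}

\begin{lemma}\label{lem:round}
Let $v=v_{s+1}$. Each of the following holds w.h.p.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Let $\chi=+1$. If $\|P\hat g\|\ge1/m$, then $\dist(v,\R P\hat g)\le1/m$. In all cases, $\dist(Pg,\R v)\le C\kappa$.
\item Let $\chi=-1$. Fix $\mu\in\R$ and a symmetric matrix $D$ of rank at most $r$, with $\|P(H-\mu I)P-D\|\le\eta$ and $\|D\|\ge16(\eta+C_1\kappa)$. Then
\[
\dist(v,\range D)\le\frac{4(\eta+C_1\kappa)}{\|D\|}+\frac1m .
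\]
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on a batch for which Lemmas~\ref{lem:lin} and~\ref{lem:conc} hold. Let $u^t=w^t/\tau$. The vector $u^0$ is uniform on the unit sphere of $\range P$. So $\E\ip{u^0}{e}^2\le2/d$ for each unit vector $e$. If $e\in\range P$, then also $\P(|\ip{u^0}{e}|\le1/d)\le Cd^{-1/2}$.

\emph{(i)} Suppose $\|P\hat g\|\ge1/m$, and let $e=P\hat g/\|P\hat g\|$. By Lemma~\ref{lem:lin}, $u^{t+1}$ is the normalization of
\[
e-\ip{e}{u^0}u^t+O(m^{-3}).
\]
W.h.p.\ $|\ip{e}{u^0}|\le1/4$, and then this vector has norm at least $1/2$. Hence
\[
\dist(u^{t+1},\R e)\le\tfrac12\dist(u^t,\R e)+Cm^{-3}.
\]
Since $2^{-T}\le m^{-3}$, the first claim follows. Whether or not $\|P\hat g\|\ge1/m$, we obtain $\dist(P\hat g,\R v)\le(1+\|\hat g\|)/m\le C/m$. Lemma~\ref{lem:conc} then gives the second claim.

\emph{(ii)} Let $\Delta=\|D\|\ge m^{-1/2}$ and $\eta'=\eta+C_1\kappa\le\Delta/16$. Put
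\[
B=P(\hat H-\mu I)P,\qquad A=B-(\hat\mu-\mu)P,
\]
so that $\|B-D\|\le\eta'$. By Lemma~\ref{lem:lin}, $\hat\mu-\mu=\ip{u^0}{Bu^0}+O(m^{-4})$. Since $D$ has rank at most $r$, w.h.p.\ $|\ip{u^0}{Du^0}|\le\Delta/32$. Then $|\hat\mu-\mu|\le\Delta/8$ and $\|A\|\ge3\Delta/4$.

Let $\Pi$ project onto the span of the eigenvectors of $A$ whose eigenvalues exceed $\|A\|/2$ in absolute value. These eigenvectors lie in $\range P$. They are therefore eigenvectors of $B$, with eigenvalues at least $\Delta/4$ in absolute value. If $Q_D$ projects onto $(\range D)^\perp$, it follows that
\begin{equation}\label{eq:dk}
\|Q_D\Pi\|\le\frac4\Delta\|Q_DB\Pi\|=\frac4\Delta\|Q_D(B-D)\Pi\|\le\frac{4\eta'}{\Delta}.
\end{equation}

Now let $\bar A=A/\|A\|$. Choose unit eigenvectors for the largest and the smallest eigenvalue of $B$ on $\range P$. They do not depend on $u^0$, and one of them has $\bar A$-eigenvalue $\pm1$. So w.h.p.\ $\|\bar A^tu^0\|\ge1/d$ for all $t$.

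By Lemma~\ref{lem:lin}, $u^{t+1}$ is the normalization of $\bar Au^t+e_t$, where $\|e_t\|\le\iota:=Cm^{-7/2}$. Define $\tilde u^0=u^0$ and $\tilde u^{t+1}=\bar A\tilde u^t+\|\tilde u^t\|e_t$. For $t\le T$ we have
\[
\|\tilde u^t\|\le(1+\iota)^t\le2,\qquad\|\tilde u^t-\bar A^tu^0\|\le2T\iota\le m^{-3}.
\]
Hence $\|\tilde u^t\|\ge1/(2d)$, and $u^t=\tilde u^t/\|\tilde u^t\|$ by induction. Consequently
\[
\|(I-\Pi)v\|\le2d\,(2^{-T}+m^{-3})\le1/m .
\]
Together with \eqref{eq:dk}, this proves (ii).
\end{proof}

\subsection{From One Group to Many}

Let $\cS_0,\dots,\cS_L$, with $L\le K$, be sets of possible values of $V_0,\dots,V_L$. The set $\cS_0$ consists of the empty matrix. We call the step from $\cS_s$ to $\cS_{s+1}$ \emph{feasible} if the following holds. For each $V_s\in\cS_s$ there is a set $\cH(V_s)$ of probability at least $c$ such that $V_{s+1}\in\cS_{s+1}$ w.h.p., uniformly in $V_s$ and $h\in\cH(V_s)$.

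\begin{lemma}\label{lem:boost}
If every step is feasible, then some group has $V_L\in\cS_L$ with probability at least $1-e^{-c'M}-Cd^{-1/2}$.
\end{lemma}

\begin{proof}
For $V_s\notin\cS_s$, let $\cH(V_s)$ be the whole space. Call a group \emph{lucky} if its hyperparameters lie in $\cH(V_s)$ for every $s<L$. They are drawn independently of the batches and of the past. So a group is lucky with probability at least $c^L$, conditionally on all the batches.

The batch $\cB_s$ is independent of $V_s$ and of the hyperparameters of its round. Hence a given group is lucky and has $V_L\notin\cS_L$ with probability at most $CLd^{-1/2}$. By Markov's inequality, w.h.p.\ over the batches, the conditional probability of this event is at most $c^L/2$.

For such batches, each group succeeds with conditional probability at least $c^L/2$. The groups are conditionally independent, and the claim follows with $c'=c^L/2$.
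\end{proof}

Later rounds only enlarge the span of a group, so they preserve \eqref{eq:recovery}.

\subsection{Recovery for Leap at Most Two}\label{app:leap}

\begin{proof}[Proof of Theorem~\ref{thm:leap}]
Let $\cS_s=\{V_s:\|(I-UU^\top)V_s\|\le L_s\kappa\}$. We choose the constants $L_0=0,L_1,\dots,L_r$ in order. They do not depend on $C_0$, which is chosen last to make $\kappa$ small enough. Fix $s<r$.

\paragraph{Population signal.}
For $O\in\R^{r\times s}$ with orthonormal columns, let $Q=I-OO^\top$ and
\[
\psi_\ell^\circ=\psi_\ell\big(y-\ip{a}{\sigma(O^\top z)},b,\alpha\big),\qquad
D_1=\E[\psi_1^\circ\,Qz],\qquad D_2=\E[\psi_2^\circ\,Q(zz^\top-I)Q].
\]
Set $\Phi=\|D_1\|$ if $\chi=+1$ and $\Phi=\|D_2\|$ if $\chi=-1$. This function is continuous and does not involve $d$.

Suppose $\Phi(O;\cdot)\equiv0$. Apply Lemma~\ref{lem:complete} with $t=O^\top z$, $\nu=0$, and $\zeta$ any entry of $Qz$ or of $Q(zz^\top-I)Q$. Both conditional expectations in Definition~\ref{def:leap} then vanish for $S=\range O$, a contradiction. So Lemma~\ref{lem:compact} applies. For every $O$, with probability at least $c$ we have $h\in\cH$ and $\Phi\ge c$, where $\cH$ satisfies the first case of \eqref{eq:adm}.

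\paragraph{Error in the earlier directions.}
Let $V_s\in\cS_s$ with $L_s\kappa\le1/2$, and let $O$ be the polar factor of $U^\top V_s$. The singular values of $U^\top V_s$ lie in $[(1-L_s^2\kappa^2)^{1/2},1]$. Hence $\|V_s-UO\|\le2L_s\kappa$ and $\|PU-UQ\|\le4L_s\kappa$.

Take $\cH(V_s)=\{h\in\cH:\Phi\ge c\}$ for this $O$. By (F2), $\|\psi_\ell-\psi_\ell^\circ\|_{L^2}\le CL_s\kappa$. By Cauchy--Schwarz, replacing $\psi_\ell$ by $\psi_\ell^\circ$ in \eqref{eq:gH} changes $g$ and $H$ by at most $CL_s\kappa$ in norm. Since $\psi_\ell^\circ$ is independent of $(I-UU^\top)x$,
\[
\E[\psi_1^\circ x]=U\,\E[\psi_1^\circ z],\qquad
\E[\psi_2^\circ xx^\top]=\mu I+U\,\E[\psi_2^\circ(zz^\top-I)]\,U^\top,\qquad\mu=\E\psi_2^\circ .
\]
It follows that
\[
\|Pg-UD_1\|\le CL_s\kappa,\qquad\|P(H-\mu I)P-UD_2U^\top\|\le CL_s\kappa .
\]

\paragraph{The new direction.}
If $\chi=+1$, Lemma~\ref{lem:round}(i) gives $\dist(UD_1,\R v)\le C(1+L_s)\kappa$, and $\|D_1\|\ge c$. If $\chi=-1$, Lemma~\ref{lem:round}(ii) applies with $D=UD_2U^\top$ once $\kappa$ is small. In both cases, w.h.p.\ $\dist(v,\range U)\le C(1+L_s)\kappa$. So the step is feasible with $L_{s+1}=L_s+C(1+L_s)$.

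Finally, $V_r$ and $U$ both have $r$ orthonormal columns. Therefore $\|(I-V_rV_r^\top)U\|=\|(I-UU^\top)V_r\|$, and Lemma~\ref{lem:boost} completes the proof.
\end{proof}

\paragraph{Uniformity in the link.}
Fix the noise law and let $r=1$. The polynomials of degree at most $q$ with mean zero and unit variance form a compact set, and $\Phi$ is continuous in $\sigma_*$. We may therefore include $\sigma_*$ in the space $\cK$ of Lemma~\ref{lem:compact}. The other constants in Phase I depend on the link only through moment bounds. The approximation in Appendix~\ref{app:second} can be chosen linearly in $\sigma_*$. So all constants are uniform over this set.

\subsection{Recovery for High Generative Exponent}

Let $k=p_*\ge3$. By definition, $\E[\He_i(z)\mid y]=0$ for $1\le i<k$.

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
In the first round $R=y$. Orthogonal maps fixing $\theta$ preserve both the law of $(x,y)$ and the value of $\psi_\ell$. This gives the stated forms of $g$ and $H$. If $z'$ is the coordinate of $x$ along a unit vector orthogonal to $\theta$, then
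\[
\Delta=\E[\psi_\ell(y,b,\alpha+\beta\xi)\,\pi_\ell],\qquad\pi_1=z,\quad\pi_2=z^2-z'^2 .
\]

\paragraph{Expansion in the norm.}
Write $\xi=\xi_0+(z^2+z'^2)/\sqrt d$. The variable $\xi_0$ is independent of $(y,z,z')$, and its moments are bounded uniformly in $d$. Let $j=(k-\ell)/2\ge1$. Taylor's theorem and (F1) give, uniformly on compact sets of $(b,\alpha,\beta)$,
\[
\Delta=\sum_{i=0}^{j}\frac{\beta^i}{i!\,d^{i/2}}\E\big[\partial_\rho^i\psi_\ell(y,b,\alpha+\beta\xi_0)\,q_i(z)\big]+O(d^{-(j+1)/2}),
\qquad q_i(z)=\E_{z'}\big[(z^2+z'^2)^i\pi_\ell\big].
\]
The polynomial $q_i$ is monic of degree $2i+\ell$. It has Gaussian mean zero: for $\ell=1$ it is odd, and for $\ell=2$ we can exchange $z$ and $z'$. Hence $\E[q_i(z)\mid y]=0$ for $i<j$, and $\E[q_j(z)\mid y]=\E[\He_k(z)\mid y]$.

Define $F(b,\rho)=\E[\psi_1(y,b,\rho)\He_k(z)]$. By (F1), replacing $\alpha+\beta\xi_0$ by $\alpha$ changes the remaining expectation by $O(|\beta|)$. Thus
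\begin{equation}\label{eq:Delta}
\Delta=\frac{\beta^j}{j!\,d^{j/2}}\Big(\partial_\rho^j\partial_b^{\ell-1}F(b,\alpha)+O(|\beta|)\Big)+O(d^{-(j+1)/2}).
\end{equation}

\paragraph{The leading coefficient.}
Lemma~\ref{lem:complete}, with $s=0$ and $\zeta=\He_k(z)$, shows that $F\not\equiv0$. By dominated convergence, $F\to0$ as $|\rho|\to\infty$ for fixed $b$, and as $b\to\infty$ for fixed $\rho$.

Suppose $\partial_\rho^j\partial_b^{\ell-1}F\equiv0$. If $\ell=1$, each $F(b,\cdot)$ is a polynomial that vanishes at infinity, so $F\equiv0$. If $\ell=2$, the same argument applies to each difference $F(b,\cdot)-F(b',\cdot)$. Then $F$ does not depend on $b$, and again $F\equiv0$. Both cases are contradictions.

So $|\partial_\rho^j\partial_b^{\ell-1}F|$ is bounded below on some closed ball of $(b,\alpha)$. Take this ball together with $\beta\in[\beta_0/2,\beta_0]$, for a small constant $\beta_0>0$. Then \eqref{eq:Delta} gives $|\Delta|\ge cd^{-j/2}$ for large $d$.
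\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ge}]
Take $C_0\ge1$. Then $m\ge d^{3/2}$, so \eqref{eq:adm} holds, and $\kappa\le C_0^{-1/2}d^{-(k-2)/4}$. We apply Lemma~\ref{lem:boost} with
\[
\cS_1=\{|\ip{v_1}{\theta}|\ge c_1d^{-1/4}\},\qquad
\cS_2=\{\|V_2^\top\theta\|\ge\nu_0\},\qquad
\cS_3=\{\dist(\theta,\range V_3)\le C\kappa\}.
\]
The constants $c_1,\nu_0\in(0,\frac12]$ are chosen below and do not depend on $C_0$.

\paragraph{Round 1: warm start.}
Take $(b,\alpha,\beta)$ in the set given by Lemma~\ref{lem:norm}.

If $k$ is even, take $\chi=-1$. For large $C_0$ we have $|\Delta|\ge16C_1\kappa$. Lemma~\ref{lem:round}(ii), with $D=\Delta\theta\theta^\top$ and $\eta=0$, gives $|\ip{v_1}{\theta}|\ge1/2$ w.h.p.

If $k$ is odd, take $\chi=+1$. By Chebyshev's inequality,
\[
\P\big(|\ip{\hat g}{\theta}|<|\Delta|/2\big)\le\frac{C}{m\Delta^2}\le Cd^{-1/2}.
\]
So w.h.p.\ $1/m\le|\Delta|/2\le\|\hat g\|\le|\Delta|+C_1\kappa$. Since $|\Delta|/\kappa\ge cd^{-1/4}$, Lemma~\ref{lem:round}(i) gives
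\[
|\ip{v_1}{\theta}|\ge\frac{|\Delta|/2}{|\Delta|+C_1\kappa}-\frac2m\ge c_1d^{-1/4}.
\]

\paragraph{Round 2: weak recovery.}
Let $V_1\in\cS_1$ and $\nu=\ip{v_1}{\theta}$. If $|\nu|\ge\nu_0$, then $V_2\in\cS_2$ for every $h$. Otherwise write $\theta=\nu v_1+\sqrt{1-\nu^2}\,e$, where $e\perp v_1$ is a unit vector, and let $t=\ip{v_1}{x}$.

Take $\chi=-1$, $\beta=0$ and $\alpha\ne0$. Then $\psi_2$ is a bounded function $\Psi(y,t)$. It is independent of the part of $x$ orthogonal to $v_1$ and $e$. With $\mu=\E\Psi$, we get
\[
P(H-\mu I)P=\Delta\,ee^\top,\qquad\Delta=\E[\Psi(y,t)\He_2(\ip ex)].
\]
For real $p,q$, put $\gamma=p\nu+q\sqrt{1-\nu^2}$. Then $\E[e^{pt+q\ip ex-(p^2+q^2)/2}\mid z]=e^{\gamma z-\gamma^2/2}$. Comparing coefficients of $p^iq^2$ gives
\[
\E[\He_i(t)\He_2(\ip ex)\mid z]=(1-\nu^2)\,\nu^i\,\He_{i+2}(z).
\]
Let $\Psi_i(y)=\E_{t'}[\Psi(y,t')\He_i(t')]$, where $t'\sim\cN(0,1)$ is independent of $(y,z)$. Since $0<|\nu|<1$, the law of $t$ given $(y,z)$ has a bounded density with respect to $\cN(0,1)$. So, given $(y,z)$, the Hermite series of $\Psi(y,\cdot)$ can be integrated term by term. This yields
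\[
\Delta=(1-\nu^2)\sum_{i\ge0}\frac{\nu^i}{i!}\,\E[\Psi_i(y)\He_{i+2}(z)].
\]
Here $|\Psi_i|\le\|\Psi\|_\infty\sqrt{i!}$, so the $i$-th term has $L^1$ norm at most $\|\Psi\|_\infty(i+2)|\nu|^i$. This justifies exchanging the sum and the outer expectation.

The terms with $i<k-2$ vanish. Set
\[
\Phi(a,b,\alpha)=\E[\Psi_{k-2}(y)\He_k(z)]=\E[\Psi(y,t')\,\zeta],\qquad\zeta=\He_{k-2}(t')\He_k(z).
\]
Since $\E[\zeta\mid y,t']\not\equiv0$, Lemma~\ref{lem:complete} gives $\Phi\not\equiv0$. Choose a closed ball in $\{\alpha\ne0\}$ on which $|\Phi|\ge c$. On this ball,
\[
\Delta=(1-\nu^2)\,\nu^{k-2}\Big(\frac{\Phi}{(k-2)!}+O(|\nu|)\Big).
\]
For $\nu_0$ small enough, we obtain $|\Delta|\ge c|\nu|^{k-2}\ge c\,c_1^{k-2}d^{-(k-2)/4}$. This is at least $16C_1\kappa$ when $C_0$ is large. Lemma~\ref{lem:round}(ii) then gives $|\ip{v_2}{e}|\ge1/2$ w.h.p., and so
\[
\|V_2^\top\theta\|^2=\nu^2+(1-\nu^2)\ip{v_2}{e}^2\ge\tfrac14\ge\nu_0^2 .
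\]

\paragraph{Round 3: strong recovery.}
Let $V_2\in\cS_2$, and now write $\nu=V_2^\top\theta\in\R^2$ and $t=V_2^\top x$. Take $\chi=+1$ and $\beta=0$, so that $\psi_1$ is a function $\Psi(y,t)$. Gaussian integration by parts in the directions orthogonal to $\theta$ gives
\[
g=\E[\Psi z]\,\theta+(I-\theta\theta^\top)V_2\,\E[\nabla_t\Psi].
\]
Since $PV_2=0$, it follows that
\[
Pg=\Phi\,P\theta,\qquad\Phi=\E[\Psi z-\ip{\nu}{\nabla_t\Psi}].
\]
Jointly with $(y,z)$, the vector $t$ has the law of $\nu z+(I-\nu\nu^\top)^{1/2}z'$, where $z'\sim\cN(0,I_2)$ is independent. So $\Phi$ is a continuous function of $(\nu,a,b,\alpha)$ that does not involve $d$. It equals $\Lambda(\Psi)$ in the notation of Lemma~\ref{lem:complete}, with $\zeta=z$.

Consider the polynomial $\varphi(t)=\He_{k-1}(\ip{\nu}{t}/\|\nu\|)$. We have
\[
\E[\varphi\mid y,z]=\|\nu\|^{k-1}\He_{k-1}(z),\qquad
\E[\ip{\nu}{\nabla\varphi}\mid y,z]=(k-1)\|\nu\|^{k-1}\He_{k-2}(z).
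\]
The Hermite recurrence gives $\Lambda(e^{\ii\omega y}\varphi)=\|\nu\|^{k-1}\E[e^{\ii\omega y}\He_k(z)]$, which is nonzero for some $\omega$. By Lemma~\ref{lem:complete}, $\Phi(\nu;\cdot)\not\equiv0$.

Apply Lemma~\ref{lem:compact} on $\cK=\{\nu_0\le\|\nu\|\le1\}$, setting $\Phi=0$ for $\chi=-1$. With probability at least $c$, we have $h\in\cH$ and $|\Phi|\ge c$. For such $h$, Lemma~\ref{lem:round}(i) gives, w.h.p.,
\[
\dist(\theta,\range V_3)=\dist(P\theta,\R v_3)\le C\kappa/|\Phi|\le C\kappa .
\]
All three steps are feasible, and Lemma~\ref{lem:boost} completes the proof.
\end{proof}

\subsection{Second Layer Training}\label{app:second}

\begin{lemma}\label{lem:approx}
Let $F\in L^2(\cN(0,I_K))$ and $\varepsilon\in(0,\frac12)$. Let $\omega\sim\cN(0,I_K)$, and let $b$ be an independent standard Cauchy variable. There is a bounded function $\varphi$ such that
\[
F_\varphi(t)=\E_{\omega,b}\big[\varphi(\omega,b)\,\sigma(\ip\omega t+b)\big]
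\qquad\text{satisfies}\qquad\|F-F_\varphi\|_{L^2}^2\le\varepsilon .
\]
If $F$ is a polynomial of degree $q$, we may take $\|\varphi\|_\infty\le C_F\log^{q+1}(1/\varepsilon)$.
\end{lemma}

\begin{proof}
Suppose $\zeta\in L^2$ is orthogonal to every $F_\varphi$. Then $\E_t[\zeta(t)\sigma(\ip\omega t+b)]=0$ for almost every $(\omega,b)$, and by continuity for all $(\omega,b)$. Differentiate in $b$, and take the Fourier transform in $b$ at frequency one. This gives $\E_t[\zeta(t)e^{\ii\ip\omega t}]=0$ for all $\omega$, so $\zeta=0$. Hence the functions $F_\varphi$ form a dense subspace.

Now let $F$ be a polynomial. The powers $\ip\omega t^j$ with $\|\omega\|\le1$ span the homogeneous polynomials of degree $j$. By finite-dimensional duality,
\[
F(t)=\sum_{j\le q}\E_\omega\big[\varphi_j(\omega)\ip\omega t^j\big]
\]
for some bounded $\varphi_j$ supported in the unit ball. The map $\pi\mapsto\int\pi(b)\sigma'(\cdot+b)\,db$ preserves the degree of polynomials. So $u^j=\int\pi_j(b)\sigma'(u+b)\,db$ for a polynomial $\pi_j$ of degree $j$.

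Let $\vartheta:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. For $L\ge1$ put $\pi_{j,L}(b)=\pi_j(b)\vartheta(b/L)$. Integration by parts gives
\[
\Big|u^j+\int\pi_{j,L}'(b)\,\sigma(u+b)\,db\Big|\le\int_{|b|\ge L}|\pi_j(b)|\,\sigma'(u+b)\,db\le Ce^{2|u|-L}.
\]
Let $\varphi(\omega,b)$ be $-\sum_j\varphi_j(\omega)\pi_{j,L}'(b)$ divided by the Cauchy density at $b$. Then $\|\varphi\|_\infty\le C_FL^{q+1}$ and $\|F-F_\varphi\|_{L^2}\le C_Fe^{-L}$. Take $L\asymp\log(1/\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:second}]
Write $f_a=\ip a\phi$. As in \cite{DLS22,LOSW24}, we construct a good second layer and compare the ridge estimator with it.

\paragraph{Error in the subspace.}
Write the polar decomposition $VV^\top U=\tilde US$. Then $\tilde U=VO$ for some $O\in\R^{K\times r}$ with orthonormal columns. Also $\tilde U^\top U=S$ is symmetric, with eigenvalues in $[\sqrt{1-\eta^2},1]$. Expanding $\sigma_*$ in products of Hermite polynomials along an eigenbasis of $S$ gives
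\[
\E[\sigma_*(U^\top x)\,\sigma_*(\tilde U^\top x)]\ge\sum_{j\ge0}(1-\eta^2)^{j/2}\|\sigma_{*,j}\|_{L^2}^2 .
\]
Hence $\|f_*-\sigma_*(\tilde U^\top\cdot)\|_{L^2}^2\le2\cE(\eta)$.

\paragraph{A good second layer.}
Apply Lemma~\ref{lem:approx} to $F(t)=\sigma_*(O^\top t)$. The law of $\omega$ is rotation invariant, so we can take $\|\varphi\|_\infty\le B_\varepsilon$ with $B_\varepsilon\ge1$ independent of $O$.

Give the neurons of the successful group the weights $a_i^*=\sqrt{M/N}\,\varphi(\omega_i,b_i)$, and give all other neurons weight zero. Then $\lambda\|a^*\|^2\le\varepsilon$ and $\E\|f_{a^*}-F_\varphi(V^\top\cdot)\|_{L^2}^2\le B_\varepsilon^2/N\le\varepsilon\delta$. So with probability at least $1-\delta$,
\[
\|f_{a^*}-f_*\|_{L^2}^2\le6\,\cE(\eta)+6\varepsilon .
\]
Let $a_\lambda$ minimize $\E(f_a(x)-y)^2+\lambda\|a\|^2$. On the same event, $\|f_{a_\lambda}-f_*\|_{L^2}^2\le6\,\cE(\eta)+7\varepsilon$.

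\paragraph{Estimation error.}
Let $\Sigma=\E[\phi\phi^\top]$, and let $\hat\Sigma$ be its empirical version. The normal equations give
\[
\hat a-a_\lambda=(\hat\Sigma+\lambda I)^{-1}\zeta,\qquad
\zeta=\frac1{n_2}\sum_l\big(y_l-f_{a_\lambda}(x_l)\big)\phi(x_l)-\lambda a_\lambda,\qquad\E\zeta=0 .
\]
We have $\|\phi\|\le1$, and comparison with $a=0$ shows $\E(y-f_{a_\lambda})^2\le\E y^2$. Hence $\E\|\zeta\|^2\le\E y^2/n_2$ and $\E\|\hat\Sigma-\Sigma\|_F^2\le1/n_2$.

By Markov's inequality and the choice of $n_2$, with probability at least $1-\delta$ we have $\|\zeta\|\le\lambda$ and $\|\hat\Sigma-\Sigma\|\le\lambda$. Then $\Sigma\preceq\hat\Sigma+\lambda I$, and
\[
\|\hat f-f_{a_\lambda}\|_{L^2}^2\le\zeta^\top(\hat\Sigma+\lambda I)^{-1}\zeta\le\lambda\le\varepsilon .
\]
Combining the two bounds gives $\|\hat f-f_*\|_{L^2}^2\le12\,\cE(\eta)+16\varepsilon$.
\end{proof}

\end{document}
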